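# The Price of Real-Time Charging of Electric Vehicles in Radial Networks with Feeder Capacity Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— A charging controller that works in real time does not know which plug-in electric vehicles (PEVs) will arrive next. We ask by what factor the feeder capacities must be enlarged so that such a controller fully charges every fleet that a clairvoyant planner could charge on the original network. We consider radial networks with constant line capacities, interruptible charging, and PEVs that declare their demand and departure time on arrival. The chargers are not upgraded. For every such network, we determine the optimal factor up to universal constants. It is of order $1+\log\kappa$, where $\kappa$ is an effective depth that depends on the topology, the capacities, and the charging locations. In particular, the worst-case factor is $\Theta(\log D)$ over networks of depth $D$, and $\Theta(\log\log n)$ over networks with $n$ lines. The upper bound is attained by a decentralized threshold rule and is independent of the fleet and the horizon. The lower bound applies to all causal controllers, including centralized and randomized ones.**

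## I. Introduction

Large numbers of plug-in electric vehicles (PEVs) can overload a distribution network unless their charging is coordinated [1]. A coordinator must keep every feeder line within its limit, and it must deliver the requested energy before each vehicle leaves. If the whole fleet is known beforehand, a linear program decides whether both are possible. In practice, vehicles appear one at a time, and power given to one of them may later turn out to have been needed by another. Real-time operation therefore requires spare capacity, and a basic design question is how much.

Decentralized methods that account for feeder capacities are developed in [2], [3], where the constraints are met once an iteration has converged. Martinez-Piazuelo, Quijano, and Ocampo-Martinez [4] aim at operation under uncertain arrivals and departures. Their controller respects the line limits at all times, and its optimization dynamics converge for a fixed fleet. However, demand may be left unserved, and the analysis does not say whether the vehicles are charged on time when the fleet keeps changing. Changing fleets in networks have been studied through stochastic models [5] and through scheduling for average delay [6].

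Worst-case guarantees are available for a single capacity constraint. The authors of [7] bound the additional power needed by a smoothed least-laxity-first rule, in terms of the largest demand and the shortest time between arrivals. With identical chargers, the single-line problem is the online machine minimization problem of [8]. If the line supports $m$ chargers, a factor $O(\log m)$ suffices by the work of Chen, Megow, and Schewior [9]. This was improved to $O(\log m/\log\log m)$ in [10] and to $O(\log\log m)$ in [11]. These results do not describe the effect of the network, where a vehicle can be held back by a different line at each moment.

Motivated by [4], we determine that effect for every radial network, in the model of Section II. The answer is governed by an *effective depth* $\kappa$. Roughly, $\kappa$ counts the lines of different sizes that one feasible load pattern can stress on every path that it uses. If PEVs may connect at the end of any line, then the optimal enlargement factor $\rho^*$ satisfies

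$$\frac{1+\log_2\kappa}{53}\;\le\;\rho^*\;\le\;820+128\ln\kappa .$$

The contributions are threefold. First, we design a decentralized controller that attains the upper bound. Second, we prove that no causal controller can beat the lower bound. Thus no fixed safety factor suffices for all radial networks, whatever optimization is run in real time. Third, we show that the two bounds meet on each individual network, and we extend the characterization to arbitrary charging locations.

Some ingredients have clear antecedents. Giving priority to the latest arrival, and spreading a job's slack over load levels, are ideas of [9]. Our Lemma 2 is a weighted form of the critical-pair bound of [9]. Our Lemma 1 replaces their analysis by a doubling argument that removes the dependence on $m$, which [9] achieved for laminar or agreeable time windows. Random nested targets, as used in Theorem 2, are a classical device in online load balancing [12]. Here they are coupled with charging periods of many lengths.

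Section II gives the model, Section III the controller, and Section IV the results. Section V works out examples, and Section VI concludes. The proofs are collected in the Appendix.

## II. Problem Statement

Let $\mathcal F$ be a set of $n_{\mathcal F}$ feeder lines that form a rooted forest. Its roots are called *head lines*. We write $w\preceq z$ if $w=z$ or $w$ is supplied through $z$, and then say that $w$ is *downstream* of $z$ and $z$ is *upstream* of $w$. Line $z$ has a constant capacity $c^z>0$.

*Standing Assumption 1:* If $w\preceq z$, then $c^w\le c^z$. □

This costs no generality, since replacing $c^w$ by the smallest capacity upstream of $w$ does not change the constraints below.

A *fleet* is a finite set $\mathcal V=\{1,\dots,n_{\mathcal V}\}$ of PEVs, numbered in order of arrival with a fixed rule for ties. PEV $i$ is connected at the far end of line $z^i$ during the period $\mathcal T^i=[a^i,b^i)$. It must draw the energy $e^i>0$, including charging losses, at a power of at most $d^i$. For $\rho>0$, a schedule of measurable powers $x^i(\cdot)$ is *$\rho$-feasible* if

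$$0\le x^i(t)\le d^i,\quad\text{with } x^i(t)=0 \text{ for } t\notin\mathcal T^i,\qquad \forall i\in\mathcal V, \tag{1a}$$

$$\int_{\mathcal T^i}x^i(t)\,dt=e^i,\qquad\forall i\in\mathcal V, \tag{1b}$$

$$\sum_{i:\,z^i\preceq z}x^i(t)\le\rho\,c^z,\qquad\forall z\in\mathcal F,\ \forall t. \tag{1c}$$

The factor $\rho$ applies to the lines only. A fleet is *serviceable* if it has a 1-feasible schedule. Throughout, $|S|$ is the Lebesgue measure of a set of times $S$.

*Standing Assumption 2:* The data $(z^i,b^i,e^i,d^i)$ are revealed at time $a^i$, and $e^i\le d^i|\mathcal T^i|$. □

*Standing Assumption 3:* PEVs may connect at the end of any line. This assumption is removed in Theorem 4. □

A controller is *causal* if its powers at time $t$ depend only on the network, on the PEVs with $a^i\le t$, and possibly on independent random choices. The *price of real-time charging*, denoted $\rho^*$, is the infimum of all $\rho$ for which some causal controller is almost surely $\rho$-feasible on every serviceable fleet.

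We describe $\rho^*$ through a static quantity. The *rating* of line $z$ is $\hat c^z=2^{\lceil\log_2c^z\rceil}\in[c^z,2c^z)$. A *load pattern* is a nonzero vector $\mu\in\mathbb R_{\ge0}^{\mathcal F}$ whose flows $f^z=\sum_{w\preceq z}\mu^w$ satisfy $f^z\le c^z$ for all $z$. It *stresses* line $z$ if $f^z\ge c^z/8$.

*Definition 1:* The *effective depth* $\kappa$ is the largest integer for which there is a load pattern $\mu$ such that every $w$ with $\mu^w>0$ is downstream of at least $\kappa$ stressed lines with pairwise different ratings. □

Loading a head line to capacity shows that $\kappa\ge1$.

## III. Real-Time Decentralized Charging Control

A PEV that needed permission from every upstream line would have to divide its spare time among all of them. We therefore first replace the line constraints by *pools*, arranged so that each PEV belongs to few of them. The pools then operate independently.

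### A. Construction of the Pools

A line is *principal* if it is a head line or its rating is smaller than that of its parent. Let $\bar z$ be the nearest principal line upstream of $z$, so that $\hat c^{\bar z}=\hat c^z$. The principal lines form a forest $\mathcal P$. Let $\operatorname{ch}(v)$ be the set of children of $v$ in $\mathcal P$. Each child has rating at most $\hat c^v/2$. For $\mathcal X\subseteq\mathcal P$, define

$$r^v(\mathcal X)=\begin{cases}\hat c^v,&v\in\mathcal X,\\ \min\Big\{\hat c^v,\ \sum_{w\in\operatorname{ch}(v)}r^w(\mathcal X)\Big\},&v\notin\mathcal X.\end{cases} \tag{2}$$

This is the largest power that the locations in $\mathcal X$ can draw through $v$ within the ratings. It is nondecreasing in $\mathcal X$.

Give each $w\in\mathcal P$ a counter $m^w=0$. Visit the lines of $\mathcal P$, children before parents, and do the following at each line $v$.

1. Find the least integer $q^v\ge0$ such that $r^v(\{w\in\mathcal P:w\preceq v,\ m^w\ge q^v\})\le\hat c^v/2$.
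2. Set $\mathcal X^v=\{w\in\mathcal P:w\preceq v,\ m^w<q^v\}$.
3. Add one to $m^w$ for all $w\in\mathcal X^v$.

Pool $v$ consists of the PEVs with $\bar z^i\in\mathcal X^v$. Thus line $v$ exempts the locations that already belong to the most pools, provided that together they cannot draw much power. Since $q^v\ge1$, we have $v\in\mathcal X^v$. Let $s$ be the largest final counter. Every PEV belongs to at least one and at most $s$ pools. The construction takes polynomial time and does not depend on the fleet.

### B. Continuous-Time Threshold Dynamics

On arrival, PEV $i$ computes a *working power* and a *slack*,

$$p^i=\min\Big\{d^i,\frac{2e^i}{|\mathcal T^i|}\Big\},\qquad \ell^i=|\mathcal T^i|-\frac{e^i}{p^i}\in\Big[0,\frac{|\mathcal T^i|}{2}\Big],$$

and sends $(p^i,\ell^i,b^i)$ to its pools. Pool $v$ answers with a signal $g^{i,v}(t)$, which is 1 (*granted*) or 0 (*denied*) on $\mathcal T^i$, and 0 elsewhere. Let

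$$\gamma=204+32\ln s,\qquad K^v=\gamma\,\hat c^v .$$

Let $\mathcal V^v$ be the set of members of pool $v$ with positive slack. For $i\in\mathcal V^v$ and $t\in\mathcal T^i$, set

$$L^{i,v}(t)=\sum_{j\in\mathcal V^v,\ j>i}p^j g^{j,v}(t), \tag{3a}$$

$$g^{i,v}(t)=1\iff L^{i,v}(t)+p^i\le\theta^{i,v}(t), \tag{3b}$$

$$\theta^{i,v}(t)=K^v\min\Big\{1,\ \frac{s}{\ell^i}\int_{a^i}^t\big(1-g^{i,v}(\tau)\big)\,d\tau\Big\}. \tag{3c}$$

In words, a PEV is granted when its own power, added to the power granted to later arrivals, fits under its threshold. The threshold rises while the PEV waits.

A member $i$ with zero slack is granted if the zero-slack members $j\le i$ that are present have total working power at most $\hat c^v$.

Finally, PEV $i$ applies

$$x^i(t)=p^i\prod_{v:\ \bar z^i\in\mathcal X^v}g^{i,v}(t) \tag{4}$$

until it has received $e^i$, and applies zero afterwards. The pools keep PEV $i$ in their computations until $b^i$, whether or not it is drawing power. Hence the pools exchange no information with each other, and no iteration has to converge.

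## IV. Analysis of the Price of Real-Time Charging

### A. Invariance Properties

The first two results hold for all fleets, serviceable or not.

*Proposition 1:* The dynamics (3) have a unique solution. It is causal, and all signals $g^{i,v}$ are right-continuous step functions with finitely many jumps. □

*Proposition 2:* The control law (4) satisfies (1a), and it satisfies (1c) at all times with $\rho=820+128\ln s$. □

### B. Delivery of the Requested Energy

We show that a long wait reveals a set of times at which the pool is crowded with inflexible PEVs, and that a serviceable fleet admits no such set.

*Lemma 1:* Suppose that pool $v$ denies some $j\in\mathcal V^v$ for a total time greater than $\ell^j/s$. Then there is a finite union $S$ of bounded intervals, with $|S|>0$, such that

$$\sum_{i\in\mathcal V^v:\ |S\cap\mathcal T^i|\ge\ell^i/(64s)}p^i\,|S\cap\mathcal T^i|\ \ge\ \frac{K^v}{8}|S|. \tag{5}$$

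□

*Lemma 2:* Let the fleet be serviceable, let $\beta\in(0,1]$, and let $S$ be a finite union of bounded intervals. Then, for every pool $v$,

$$\sum_{i\in\mathcal V^v:\ |S\cap\mathcal T^i|\ge\beta\ell^i}p^i\,|S\cap\mathcal T^i|\ \le\ \Big(6+4\ln\frac2\beta\Big)c^v|S|. \tag{6}$$

□

*Theorem 1:* For every serviceable fleet, the controller of Section III is $\rho$-feasible with $\rho=820+128\ln s$. □

### C. Optimality on Every Radial Network

The next lemma shows that the construction places a location in many pools only if the network is effectively deep. The theorem after it shows that effective depth obstructs every controller.

*Lemma 3:* It holds that $s\le\kappa$. □

*Theorem 2:* If a causal controller is almost surely $\rho$-feasible on every serviceable fleet, then $\rho\ge(1+\log_2\kappa)/53$. This remains true if the controller is allowed to exceed the charger limits $d^i$. □

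Together, these statements give the main result.

*Theorem 3:* Under Standing Assumptions 1–3, every radial network satisfies

$$\frac{1+\log_2s}{53}\le\frac{1+\log_2\kappa}{53}\le\rho^*\le820+128\ln s\le820+128\ln\kappa .$$

Hence, on each network, the proposed controller is optimal up to a universal factor, and $\rho^*$ can be computed up to a universal factor in polynomial time. □

Now suppose that PEVs may connect only at the ends of the lines in a nonempty set $\mathcal B\subseteq\mathcal F$. Working from the terminal lines upwards, call $z$ *essential* if $z\in\mathcal B$, or if the topmost essential lines strictly downstream of $z$ have total capacity at least $9c^z$. The essential lines, with the inherited order and capacities, form the *pruned network*. Let $\kappa_{\mathcal B}$ be its effective depth according to Definition 1.

*Theorem 4:* Under Standing Assumptions 1 and 2, the price $\rho^*_{\mathcal B}$ for fleets connected in $\mathcal B$ satisfies

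$$\frac{1+\log_2\kappa_{\mathcal B}}{581}\le\rho^*_{\mathcal B}\le9\,(820+128\ln\kappa_{\mathcal B}).$$

□

*Corollary 1:* Consider radial networks with any choice of charging locations.

1. The worst-case price over networks of depth at most $D\ge2$ is $\Theta(\log D)$.
2. The worst-case price over networks with at most $n\ge4$ lines is $\Theta(\log\log n)$.
3. A network with $n_{\mathcal L}$ terminal lines has price $O(\log\log(4n_{\mathcal L}))$. In particular, unbranched feeders of any length have uniformly bounded price. □

*Remark 1:* The results also hold with time slots, as used in [4], when arrivals and departures occur at slot boundaries. The trajectory of (4) within a slot is then known when the slot begins, so its average can be applied. The fleets used for the lower bounds are already slotted. □

*Remark 2:* Suppose that line $z$ also carries an unknown, time-varying non-PEV load between 0 and $c^z$. A fleet that can be charged alongside this load is serviceable. Hence, with $\rho$ as in Theorem 1, the total load stays below $(\rho+1)c^z$. Here the factor multiplies the full capacity of the line, not its residual capacity. Also, a PEV that leaves before its declared time does not affect the others, because the pools retain it until $b^i$. □

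## V. Illustrative Examples

*Example 1 (A small network):* In the five-line network of [4], line 1 supplies lines 2 and 3, and line 3 supplies lines 4 and 5. Take the capacities $(40,12,20,12,12)$, whose ratings are $(64,16,32,16,16)$. Each terminal line forms a pool of its own. At line 3 we have $r^3(\{4,5\})=32>16$, so $\mathcal X^3=\{3,4,5\}$. At line 1 we have $r^1(\{2,3,4,5\})=48>32$ and $r^1(\{4,5\})=32$, so $\mathcal X^1=\{1,2\}$. Thus $s=2$, and the PEVs on lines 4 and 5 never contact the head line. □

*Example 2 (Topology alone does not determine the price):* Consider the complete binary tree with $D$ levels of lines, under Standing Assumption 3. Let each line have $1/\alpha$ times the capacity of its parent.

- If $\alpha=1$, there is only one rating, so $\kappa=1$.
- If $\alpha=2$, loading all terminal lines to capacity saturates every line, so $\kappa=D$.
- If $\alpha=4$, pairwise incomparable lines that lie at least $j$ levels below $z$ have total capacity at most $2^{-j}c^z$. They can carry the whole flow of a stressed line $z$ only if $j\le3$, so $\kappa\le4$.

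The price is bounded in the first and third cases. It grows like $\log D$ in the second, where each line is sized to carry exactly the lines that it supplies. □

## VI. Concluding Remarks and Future Work

For radial networks with constant line capacities and declared departure times, we have determined up to universal constants how much spare capacity compensates for not knowing future arrivals. The factor is logarithmic in the effective depth. It is unbounded over all networks, but at most doubly logarithmic in their size. Central coordination and randomization improve on independent threshold rules by at most a constant factor.

The constants have not been optimized and are too large for sizing real equipment, so sharpening them is a natural next step. Voltage constraints and undeclared departure times lie outside the present model.

## Appendix

### A. Proof of Proposition 1

Fix a pool and use backward induction on $i$. By the induction hypothesis, $L^{i,v}$ is a right-continuous step function with finitely many jumps. Consider an interval on which it is constant. The nondecreasing function $\theta^{i,v}$ grows linearly while it is below both $L^{i,v}+p^i$ and $K^v$, and is constant otherwise. So $g^{i,v}$ is uniquely determined, right-continuous, and switches at most once on the interval. The signals of zero-slack members change only at arrivals and departures. Causality holds because $g^{j,v}(t)=0$ for $t<a^j$. ■

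### B. Proof of Proposition 2

Condition (1a) follows from $p^i\le d^i$. Applying (3b) to the granted member of $\mathcal V^v$ with the smallest index shows that $\mathcal V^v$ is granted at most $K^v$. The zero-slack members are granted at most $\hat c^v$. So pool $v$ draws at most $(\gamma+1)\hat c^v$.

We show by induction, children before parents, that each $v\in\mathcal P$ carries at most $2(\gamma+1)\hat c^v$. Let $\mathcal Y=\{w\in\mathcal P:w\preceq v\}\setminus\mathcal X^v$. Unfolding (2) gives a set $\mathcal A$ of principal lines downstream of $v$, of total rating $r^v(\mathcal Y)$, such that every line of $\mathcal Y$ is downstream of a line of $\mathcal A$. Since $r^v(\mathcal Y)\le\hat c^v/2$, we have $v\notin\mathcal A$. Therefore the load of $v$ is at most

$$(\gamma+1)\hat c^v+\sum_{w\in\mathcal A}2(\gamma+1)\hat c^w\le2(\gamma+1)\hat c^v .$$

An arbitrary line $z$ carries no more than $\bar z$ does, hence at most $4(\gamma+1)c^z=(820+128\ln s)c^z$. ■

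### C. Proof of Lemma 1

We drop the index $v$, consider only PEVs in $\mathcal V^v$, and write $\lambda^i=\ell^i/s$. We use the following *covering fact*: a finite family of intervals has a subfamily with the same union that splits into two families of pairwise disjoint intervals. To see this, take a minimal subfamily with the same union, sort it, and separate the odd and even positions.

*Step 1: Moving backward in time.* For $t\in\mathcal T^i$, let

$$V^i(t)=\min\{\theta^i(t),\,L^i(t)+p^i\}.$$

Thus $V^i=\theta^i$ when $i$ is denied, and $V^i=L^i+p^i$ when $i$ is granted. Given $0<\Delta\le V^i(t)$, let $R(i,t,\Delta)$ be the set of times $t'\in[a^i,t)$ at which $i$ is denied and $V^i(t)-\Delta\le\theta^i(t')<V^i(t)$. This is a finite union of intervals. The threshold starts at 0, reaches $V^i(t)$ by time $t$, and below $K$ it grows at rate $K/\lambda^i$ exactly while $i$ is denied. Hence

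$$|R(i,t,\Delta)|=\frac{\lambda^i\Delta}{K},\qquad V^i(t')\ge V^i(t)-\Delta\quad\forall t'\in R(i,t,\Delta). \tag{7}$$

*Step 2: Stacks.* A *stack at time $t$* is a sequence $i_1<\dots<i_k$ of PEVs present at $t$. Its member $i_q$ has *base* $H_q=p^{i_1}+\dots+p^{i_{q-1}}$, *occupies* the heights $[H_q,H_q+p^{i_q})$, and has *score* $H_q+V^{i_q}(t)$.

The *completion* of the stack at $t$ is obtained by appending, in order, all PEVs $i>i_k$ that are granted at $t$. Its total height is $H_k+p^{i_k}+L^{i_k}(t)$, which is at least the score of $i_k$. By (3a), the score of each appended member equals this total height.

*Step 3: A doubling construction.* We construct heights $0=y_0<y_1<\dots<K/2$, finite unions of intervals $S_n$ with $|S_n|>0$, and for each $t\in S_n$ a stack $\pi_n(t)$ at time $t$. The map $\pi_n$ will be piecewise constant, and the following property will hold.

(I) For every $t\in S_n$, each height in $[y_n,K/2)$ is occupied in $\pi_n(t)$ by a member with score at least $K-y_n$.

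Let $S_0$ be the set of times at which the PEV $j$ of the statement is denied and $\theta^j=K$. By hypothesis $|S_0|>0$. Let $\pi_0(t)$ be the completion of $(j)$ at $t$. Then (I) holds by Step 2.

Suppose that stage $n$ has been built. For $y\in[y_n,K/2)$, let $\mathcal I_n(y)$ be the family of all intervals $[a^i,t]$, labeled by $i$, such that $t\in S_n$ and $i$ occupies height $y$ in $\pi_n(t)$. Let $\Lambda_n(y)$ be the largest sum of $\lambda^i$ over the labels of a pairwise disjoint subfamily. Intervals with the same label intersect, so the maximum is over finitely many values. Since only finitely many stacks occur, $\Lambda_n$ is a bounded right-continuous step function. Consider the condition

$$(y-y_n)\,\Lambda_n(y)\ge2K|S_n|. \tag{8}$$

If no $y\in(y_n,K/2)$ satisfies (8), stop, and put $N=n$ and $y_{N+1}=K/2$.

Otherwise, let $y_{n+1}$ be the smallest such $y$, which exists by the stated properties of $\Lambda_n$, and let $\Delta=y_{n+1}-y_n$. Choose a disjoint subfamily that attains $\Lambda_n(y_{n+1})$. For each of its intervals $[a^i,t]$, the base of $i$ in $\pi_n(t)$ is at most $y_{n+1}$. So (I) gives

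$$V^i(t)\ge K-y_n-y_{n+1}>\Delta .$$

Let $S_{n+1}$ be the disjoint union of the corresponding sets $R(i,t,\Delta)$. By (7) and (8),

$$|S_{n+1}|=\Lambda_n(y_{n+1})\,\Delta/K\ge2|S_n|. \tag{9}$$

For $t'\in R(i,t,\Delta)$, delete from $\pi_n(t)$ all members after $i$. The remaining members arrived no later than $a^i\le t'$ and are present at $t>t'$. They therefore form a stack at $t'$, and we let $\pi_{n+1}(t')$ be its completion at $t'$. By (7), the score of $i$ at $t'$ is at least $K-y_n-\Delta=K-y_{n+1}>K/2$. Since $i$ occupies height $y_{n+1}$, Step 2 gives (I) for stage $n+1$.

All the sets $S_n$ lie in one bounded interval, so the construction stops by (9).

*Step 4: Counting.* Let $S=S_N$, and call $i$ *light* if $|S\cap\mathcal T^i|<\lambda^i/64$. Let $B(y)$ be the set of $t\in S$ such that height $y$ of $\pi_N(t)$ is occupied by a light PEV. Fix $n\le N$ and $y\in(y_n,y_{n+1})$.

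Each $t\in S$ descends from a time $t_n\in S_n$ with $t_n\ge t$, and the stacks $\pi_N(t)$ and $\pi_n(t_n)$ agree at all heights below $y_{n+1}$. If $i$ occupies height $y$ in them, then $t\in[a^i,t_n]\in\mathcal I_n(y)$. So $B(y)$ is covered by the intervals of $\mathcal I_n(y)$ with light labels.

By the covering fact, any finite number of these intervals cover at most $2\Lambda_n(y)/64$ of the measure of $S$. There are finitely many labels, and intervals with the same label are nested, so the same bound holds for the union of all of them. Since (8) fails at $y$, (9) gives

$$|B(y)|\le\frac{\Lambda_n(y)}{32}\le\frac{K|S_n|}{16(y-y_n)}\le\frac{2^{n-N}K}{16(y-y_n)}\,|S| .$$

Thus $|B(y)|\le|S|/2$ unless $y-y_n<2^{n-N}K/8$. Summing over $n\le N$, the exceptional heights have measure at most $K/4$.

Finally, PEV $i$ occupies heights of measure $p^i$ in any stack that contains it, and it appears in $\pi_N(t)$ only if $t\in\mathcal T^i$. Therefore

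$$\sum_{i\text{ not light}}p^i|S\cap\mathcal T^i|\ge\int_0^{K/2}\big(|S|-|B(y)|\big)\,dy\ge\frac K4\cdot\frac{|S|}2,$$

which is (5). ■

### D. Proof of Lemma 2

All sums below are over $\mathcal V^v$, whose members are supplied through $v$. Let $E$ be a set of times of finite measure. During $E$, a 1-feasible schedule gives PEV $i$ at least the energy $e^i-d^i|\mathcal T^i\setminus E|$.

If $|E\cap\mathcal T^i|\ge2\ell^i$, this energy is at least $p^i|E\cap\mathcal T^i|/2$. Indeed, when $p^i=d^i$, it equals $p^i(|E\cap\mathcal T^i|-\ell^i)$. When $p^i<d^i$, we have $2\ell^i=|\mathcal T^i|$, so it equals $e^i=p^i|\mathcal T^i|/2$. Consequently,

$$\sum_{i:\ |E\cap\mathcal T^i|\ge2\ell^i}p^i|E\cap\mathcal T^i|\le2c^v|E|. \tag{10}$$

Next we enlarge $S$, as in the proof of the Hardy–Littlewood maximal inequality. For $\alpha>1$, let $E$ be the union of all bounded open intervals $I$ with $\alpha|S\cap I|>|I|$. Applying the covering fact to compact subsets of $E$ gives $|E|\le2\alpha|S|$. We claim that every bounded open interval $W$ satisfies

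$$|E\cap W|\ge\min\{|W|,\ \alpha|S\cap W|\}. \tag{11}$$

This is clear if $W\subseteq E$. Otherwise, each component $Q$ of $E\cap W$ has an endpoint outside $E$. If $\alpha|S\cap Q|>|Q|$, a slight extension of $Q$ would place that endpoint in $E$. Hence $|Q|\ge\alpha|S\cap Q|$. Since $E$ contains the interior of $S$, summing over $Q$ proves (11).

Let $\delta^i=|S\cap\mathcal T^i|/\ell^i$. For $\xi\in(0,2)$, take $\alpha=2/\xi$. By (11) and $2\ell^i\le|\mathcal T^i|$, every $i$ with $\delta^i\ge\xi$ has $|E\cap\mathcal T^i|\ge2\ell^i$. So (10) yields

$$G(\xi):=\sum_{i:\ \delta^i\ge\xi}p^i\ell^i\le c^v|E|\le\frac{4c^v|S|}{\xi}.$$

It follows that

$$\sum_{i:\ \beta\le\delta^i<2}p^i\ell^i\delta^i\le\beta G(\beta)+\int_\beta^2G(\xi)\,d\xi\le4\Big(1+\ln\frac2\beta\Big)c^v|S| .$$

Adding (10) with $E=S$ proves (6). ■

### E. Proof of Theorem 1

By Proposition 2, only (1b) remains to be shown.

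A PEV with zero slack has $p^i=d^i$ and $e^i=d^i|\mathcal T^i|$. It therefore draws $p^i$ almost everywhere on $\mathcal T^i$ in any 1-feasible schedule. Hence the zero-slack members of pool $v$ that are present have total working power at most $c^v$ at almost all times, and at all times by right-continuity. They are always granted.

Now let $\ell^j>0$. If pool $v$ denied $j$ for longer than $\ell^j/s$, then Lemmas 1 and 2 with $\beta=1/(64s)$ would give

$$\gamma\hat c^v\le\big(48+32\ln(128s)\big)c^v<(204+32\ln s)\,c^v,$$

which is impossible. Since $j$ belongs to at most $s$ pools, they all grant it simultaneously for a time of at least $|\mathcal T^j|-\ell^j=e^j/p^j$. ■

### F. Proof of Lemma 3

Let $\mathcal X$ be the set of principal lines whose final counter is $s$, and write $r^v=r^v(\mathcal X)$. We first show that

$$\mathcal X\cap\mathcal X^v\ne\emptyset\quad\Longrightarrow\quad r^v>\hat c^v/2. \tag{12}$$

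Let $u\in\mathcal X\cap\mathcal X^v$. At the start of the visit to $v$, let $\mathcal Y=\{w\in\mathcal P:w\preceq v,\ m^w\ge m^u\}$. Since $m^u<q^v$, the minimality of $q^v$ gives $r^v(\mathcal Y)>\hat c^v/2$. From then on, the counters downstream of $v$ change only during visits to lines $v'\succeq v$. Each such visit applies to all of them the same nondecreasing map $m\mapsto m+\mathbf 1[m<q^{v'}]$. Hence $\mathcal Y\subseteq\mathcal X$, which proves (12).

We now route a flow downwards, maintaining $0<r^v/2\le\phi^v\le r^v$ at each line $v\in\mathcal P$ that is reached. Start with $\phi^v=r^v$ at a head line with $r^v>0$.

If a reached line $v$ belongs to $\mathcal X$, stop there and set $\mu^v=\phi^v/2$. Otherwise, select children $w$ with $r^w>0$ whose values $r^w$ have a sum $R\in[\phi^v,2\phi^v]$, and set $\phi^w=\phi^vr^w/R$ for them. Such a selection exists:

- If $\sum_{w\in\operatorname{ch}(v)}r^w\le\hat c^v$, take all children with $r^w>0$. Then $R=r^v$.
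- Otherwise $r^v=\hat c^v$, so every child has $r^w\le\hat c^v/2\le\phi^v$. Add children one at a time until the sum first reaches $\phi^v$.

Set $\mu=0$ on all other lines. Then $f^v=\phi^v/2$ on the reached principal lines, and $f^v=0$ on the other principal lines. Every line satisfies $f^z\le f^{\bar z}\le\hat c^z/2<c^z$, so $\mu$ is a load pattern.

If $\mu^u>0$, then $u\in\mathcal X$, so $u$ belongs to $s$ sets $\mathcal X^v$. These lines $v$ are upstream of $u$, so they are reached and have different ratings. By (12), they satisfy $f^v\ge r^v/4>c^v/8$. Hence $\kappa\ge s$. ■

### G. Proof of Theorem 2

A single PEV with $d^i=c^{z^i}$ and $e^i=d^i|\mathcal T^i|$ shows that $\rho\ge1$. Let $M=\lfloor\log_2((\kappa+4)/5)\rfloor$ and $h=2^M$. We prove that

$$\rho\ge M/48. \tag{13}$$

This suffices, because then $1+\log_2\kappa\le M+5\le53\rho$. We may assume $M\ge1$.

*Step 1: Layers.* Take a load pattern that attains $\kappa$. A *checkpoint* is a stressed line with no stressed line of the same rating strictly upstream. Its *index* is the number of checkpoints upstream of it, including itself. Along a path, the rating at least halves from one checkpoint to the next. For each $j\le\kappa$, the checkpoints of index $j$ are pairwise incomparable, and each $w$ with $\mu^w>0$ is downstream of exactly one of them.

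For $k=0,\dots,h-1$, let $\mathcal U_k$ be the set of checkpoints of index $5k+1\le\kappa$. For $v\in\mathcal U_k$ and $k\le l\le h-1$,

$$f^v=\sum_{w\in\mathcal U_l,\ w\preceq v}f^w. \tag{14}$$

If $l>k$, each term satisfies

$$f^w\le\hat c^v/32<c^v/16\le f^v/2. \tag{15}$$

*Step 2: A random fleet.* Fix $u_0\in\mathcal U_0$. Given $u_0,\dots,u_k$, draw $u_{k+1}$ among the lines $w\in\mathcal U_{k+1}$ downstream of $u_k$, with probabilities $f^w/f^{u_k}$.

Let $\mathcal D$ be the set of dyadic intervals $[j2^l,(j+1)2^l)\subseteq[0,h)$ with $1\le l\le M$. For every $I=[a,b)\in\mathcal D$ and every $w\in\mathcal U_{b-1}$ with $w\preceq u_a$, the fleet contains a PEV $(I,w)$. It is connected to line $w$ during $I$, and has

$$e^{I,w}=|I|f^w/6,\qquad d^{I,w}=f^w/3 .$$

*Step 3: Every realization is serviceable.* For a PEV $(I,w)$, let $k(w)$ be the largest $k$ with $w\preceq u_k$. Then $a\le k(w)\le b-1$, so $k(w)$, read as a time, lies in $I$. Charge the PEV at power $f^w/3$ during the half of $I$ that does not contain $k(w)$. This satisfies (1a) and (1b).

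Fix a time $t$. For each $k$, at most one dyadic interval has $t$ and $k$ in opposite halves. So the PEVs charging at $t$ with $k(w)=k$ have the same period, and they sit on distinct lines of a single layer. In particular, at most one PEV is charging at the end of each line. These lines are of two kinds.

- Some equal $u_{k(w)}$. By (15), those among them that are downstream of a line $z$ have total flow at most $2f^z$.
- Each of the others is downstream of a line of $\mathcal U_{k(w)+1}$ different from $u_{k(w)+1}$. Such lines are pairwise incomparable, also for different values of $k(w)$. So those downstream of $z$ have total flow at most $f^z$.

Hence line $z$ carries at most $3f^z/3\le c^z$.

*Step 4: Causal controllers.* Let $t\in[k,k+1)$, and condition on $u_0,\dots,u_k$ and on the random choices of the controller. This determines all arrivals up to $t$, and hence all powers at $t$.

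Every $I=[a,b)\in\mathcal D$ that contains $t$ has $a\le k\le b-1$. Write $u(I)=u_{b-1}$. By (14), for $w\in\mathcal U_{b-1}$ downstream of $u_k$, the conditional probability that $u(I)=w$ is $f^w/f^{u_k}$. Therefore the quantity

$$Z(t)=\sum_{I\in\mathcal D:\ t\in I}\frac{x^{I,u(I)}(t)}{f^{u(I)}}$$

has conditional expectation

$$\frac1{f^{u_k}}\sum_{(I,w):\ t\in I,\ w\preceq u_k}x^{I,w}(t)\le\frac{\rho\,c^{u_k}}{f^{u_k}}\le8\rho ,$$

by (1c) and because $u_k$ is stressed. On the other hand, (1b) gives

$$\int_0^hZ(t)\,dt=\sum_{I\in\mathcal D}\frac{|I|}6=\frac{Mh}6 .$$

Taking expectations yields $Mh/6\le8\rho h$, which is (13). The charger limits were not imposed on the controller at any point. ■

### H. Proof of Theorem 3

Combine Theorem 1, Theorem 2, and Lemma 3, and recall that $s$ is computed in polynomial time. ■

### I. Proof of Theorem 4

Every PEV supplied through an inessential line $z$ is also supplied through one of the topmost essential lines strictly downstream of $z$. These have total capacity less than $9c^z$. So, for fleets connected in $\mathcal B$, a schedule that is $\rho$-feasible on the pruned network is $9\rho$-feasible on the original one. A serviceable fleet remains serviceable after pruning, so the upper bound follows from Theorem 3.

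For the lower bound, apply the construction of Appendix G to the pruned network. Its PEVs must be moved to $\mathcal B$.

By induction from the terminal lines, each essential line $w$ can be loaded to exactly $c^w$ by loads in $\mathcal B$, without exceeding the capacity of any essential line downstream of $w$. Indeed, if $w\in\mathcal B$, place the load at $w$. Otherwise, add the loads obtained for the topmost essential lines strictly downstream of $w$, which total at least $9c^w$, and scale them down.

For $w\in\mathcal U_k$, let $\mathcal A_w$ be the set of lines of $\mathcal U_{k+1}$ downstream of $w$, with $\mathcal A_w=\emptyset$ if $k=h-1$. These lines are stressed, so by (14) their total capacity is at most $8f^w\le8c^w$. Hence we may delete all loads downstream of $\mathcal A_w$ before scaling, and still retain at least $c^w$. Scaling then gives loads $\nu_w^z$, for $z\in\mathcal B$ downstream of $w$, with three properties. They total $f^w$, they respect the essential capacities, and they vanish downstream of $\mathcal A_w$.

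Replace PEV $(I,w)$ by a group with one PEV at each $z$ such that $\nu^z_w>0$. This PEV has period $I$ and the fraction $\nu_w^z/f^w$ of the original demand and charger limit. Schedule each group as in Step 3 of Appendix G, and consider an essential line $z$.

- The groups with $w\preceq z$ contribute at most $c^z$, as before.
- Among the lines $w\in\bigcup_k\mathcal U_k$ strictly upstream of $z$, only the nearest can send load through $z$. At most one group of that line charges at a time, and it contributes at most $c^z/3$.

So the schedule is $(4/3)$-feasible on the pruned network and 12-feasible on the original one. Dividing all demands and charger limits by 12 gives a serviceable fleet connected in $\mathcal B$.

Step 4 of Appendix G applies with $x^{I,w}$ equal to the total power of a group, and gives $\rho\ge M/576$. Since also $\rho\ge1$, we obtain $1+\log_2\kappa_{\mathcal B}\le M+5\le581\rho$. ■

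### J. Proof of Corollary 1

Clearly $\kappa\le D$. In the notation of Appendix G, let $v$ be a checkpoint of index $j\le\kappa-4$. Each checkpoint $w\preceq v$ of index $j+4$ has $f^w\le\hat c^v/16<f^v$. These flows sum to $f^v$, so there are at least two such checkpoints. Iterating gives $2^{\lfloor(\kappa-1)/4\rfloor}$ pairwise incomparable lines. Hence

$$\kappa\le4+4\log_2n_{\mathcal L}\le4+4\log_2n_{\mathcal F}.$$

Pruning increases neither the depth nor the number of terminal lines, so all the upper bounds follow from Theorem 4. For the lower bounds, the network of Example 2 with $\alpha=2$ has depth $D$, has $2^D-1$ lines, and satisfies $\kappa=D$. Theorem 3 applied to this network completes the proof. ■
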